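# Bit-Optimal Decentralized Stochastic Gradient Descent for Nonconvex Finite-Sum Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for nonconvex finite sums are usually compared by their sample and round complexities. Neither measures how much data crosses the network. We determine the worst-case number of transmitted bits up to an absolute constant. For $K$ workers, spectral gap $1-\lambda$, smoothness $L$, initial gap $\Delta$, small accuracy $\epsilon$ and large dimension $d$, it is

$$\Theta\Big(d\,\min\big\{K,\ \sqrt K(1-\lambda)^{-1/4}\big\}\,\frac{L\Delta}{\epsilon^2}\Big).$$

The method attaining this bound also has the optimal leading-order sample complexity and needs no full gradient. The lower bound holds for randomized first-order protocols with arbitrary queries and arbitrary encodings.

## Introduction

We study the problem

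$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)}.\tag{1}$$

The $K\ge2$ workers are the vertices of a graph with edge set $E$ and diameter $D$. Only worker $k$ can evaluate the $L$-smooth functions $f_i^{(k)}$. Throughout,

$$\Delta\ge F(\mathbf x_0)-\inf F,\qquad \tau=\frac{L\Delta}{\epsilon^2},\qquad G_0=\frac1{Kn}\sum_{k,i}\|\nabla f_i^{(k)}(\mathbf x_0)\|^2 .$$

DGET (Sun, Lu, and Hong 2020) and GT-SARAH (Xin, Khan, and Kar 2022) solve Eq. (1) by variance reduction with periodic full gradients. EDSGD (Zhan, Wu, and Gao 2022) removes the full gradients. Its main theorem bounds the average squared gradient norm in terms of $L\Delta$ and $G_0$, and is the result we improve. DESTRESS (Li, Li, and Chi 2022) and DEAREST (Luo and Ye 2022) use $O(Kn+\sqrt{Kn}\,\tau)$ samples, which is optimal (Peng, Tang, and Jia 2026). DEAREST also attains the optimal worst-case number of rounds.

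In each round, all of these methods send $d$ real numbers over every edge. Even DEAREST therefore transmits order $d|E|\tau/\sqrt{1-\lambda}$ reals, where $|E|\ge K-1$. We show that the network factor $K/\sqrt{1-\lambda}$ can be replaced by its square root, that reals can be replaced by bits, and that no further order of improvement is possible in the worst case.

| Methods | Sample | Rounds | Total communication | FG |
|---|---|---|---|---|
| EDSGD* | $\frac{\sqrt{Kn}\,\tau}{1-\lambda}$ | $\frac{\tau}{1-\lambda}$ | $\frac{d\lvert E\rvert\tau}{1-\lambda}$ reals | ✗ |
| DEAREST | $Kn+\sqrt{Kn}\,\tau$ | $\frac{\tau}{\sqrt{1-\lambda}}$ | $\frac{d\lvert E\rvert\tau}{\sqrt{1-\lambda}}$ reals | ✓ |
| Theorem 1 | $\sqrt{Kn}\,\tau$ | $D\tau\lesssim\frac{\tau\log K}{\sqrt{1-\lambda}}$ | $d\tau\min\{K,\frac{\sqrt K}{(1-\lambda)^{1/4}}\}$ bits | ✗ |
| Theorem 2 (lower bound) | – | – | $d\tau\min\{K,\frac{\sqrt K}{(1-\lambda)^{1/4}}\}$ bits | – |

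Table 1: Orders of complexity for $\tau\gtrsim\sqrt K$ and $G_0\le\sqrt K L\Delta$. FG marks methods that need full gradients. *As stated by its authors, who suppress $G_0$ and a factor $K$ coming from the step size.

Our contributions are the following.

- Under the assumptions of EDSGD, we give a method with a network-independent step size that attains the bounds in Table 1. Its bit count has no logarithmic factor.
- We prove a matching lower bound on bits. To our knowledge, a bound proportional to $dL\Delta/\epsilon^2$ was not previously known for arbitrary encodings, even for two workers.

## Related Works

Compressed gossip (Zhao et al. 2022) shortens messages, but keeps every edge active and pays with more rounds. Token methods use one edge at a time. The variance-reduced rate of (Even 2023) scales with a hitting time, which is at least of order $K$. With a server, MARINA (Gorbunov et al. 2021) uploads order $d\sqrt K\tau$ coordinates, not counting the broadcasts of the server.

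Bit lower bounds for arbitrary protocols are known for convex problems, with logarithmic dependence on the accuracy (Tsitsiklis and Luo 1987; Korhonen and Alistarh 2021). For nonconvex problems, (Huang et al. 2022) let an adversary choose the compressor. (Tyurin 2026) treats zero-respecting methods with data-independent sparsification, and names the extension to all compressors and algorithms as an open direction.

Our method uses several known ideas. Nested reference points come from (Zhou, Xu, and Gu 2018), random rounding with variable-length codes from (Alistarh et al. 2017), and aggregation by repeated matching from (Goel and Estrin 2003). The local estimator is a blockwise form of SARAH (Nguyen et al. 2017), related to those of (Li, Hanzely, and Richtárik 2021; Sokolov, Condat, and Richtárik 2026). We give each reference point its own precision and choose the batch sizes according to the growth of balls in the graph.

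Our hard instance builds on the chains of (Carmon et al. 2020) and the smooth stage selectors of (Arjevani et al. 2023). Spreading a gated hidden direction over many components is due to (Peng, Tang, and Jia 2026). If the stages of a chain occupy separate blocks of coordinates, each carries only a fraction of the dimension. Our chain reuses one block of $d/2$ coordinates in every stage, and this produces the product $d\tau$.

## Bit-Optimal Decentralized Stochastic Gradient Descent Method

The workers know the graph and share a random seed. Worker 1, the *root*, stores the iterate. Let $B(k,r)$ be the ball of real radius $r\ge0$ around worker $k$. Let $a$ be the least number in $[1,\infty)$ such that

$$|B(k,r)|\ge\min\{K/2,\ r^3/a^2\}\quad\text{for all }k,r.\tag{2}$$

Lemma 1 shows that $a\le\min\{K,12/\sqrt{1-\lambda}\}$. Given a resolution $\xi>0$, set

$$h=\lceil\log_4K\rceil,\qquad q=2^h,\qquad h_*=\lfloor\log_4(K/a)\rfloor,\qquad \gamma_\ell=2^\ell\xi/\sqrt d,$$

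$$\kappa_\ell=(1+\min\{\ell,|\ell-h_*|,h-\ell\})^2,\qquad m_\ell=4^\ell\kappa_\ell .$$

Note that $\sqrt K\le q<2\sqrt K$ and $\sum_{\ell=0}^h1/\kappa_\ell\le4\sum_{i\ge1}i^{-2}<7$.

**Reference points.** For $0\le\ell\le h$, let $\mathbf y_t^\ell$ be the point of $\mathbf x_0+(\gamma_\ell/L)\mathbb Z^d$ nearest to $\mathbf x_{2^\ell\lfloor t/2^\ell\rfloor}$, with a fixed rule for ties. Put $\mathbf y_t^{h+1}=\mathbf y^h_{t-q}$ for $t\ge q$, and $\mathbf y_t^{h+1}=\mathbf x_0$ otherwise. The root transmits only the *digits*

$$\boldsymbol\omega_t^\ell=(L/\gamma_\ell)(\mathbf y_t^\ell-\mathbf y_t^{\ell+1})\in\mathbb Z^d.$$

The method estimates each term of

$$\nabla F(\mathbf y_t^0)=\nabla F(\mathbf y_t^h)+\sum_{\ell<h}\big(\nabla F(\mathbf y_t^\ell)-\nabla F(\mathbf y_t^{\ell+1})\big).\tag{3}$$

**Local estimator.** Each worker splits its samples into $s=\lceil\sqrt n\rceil$ nonempty blocks $I_0,\dots,I_{s-1}$ of size at most $s$. It keeps a vector $\mathbf g_b$ for each block, initially the gradient at $\mathbf x_0$ of one uniform sample from $I_b$.

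At time $t=jq$ with $j\ge1$, the vector of block $j\bmod s$ is reset to the average gradient of that block at $\mathbf y_t^h$. Every other block draws a uniform $i\in I_b$ and adds $\nabla f_i^{(k)}(\mathbf y_t^h)-\nabla f_i^{(k)}(\mathbf y_t^{h+1})$ to $\mathbf g_b$. The local estimate at time $jq$ is $\mathbf g_j^{(k)}=\sum_b(|I_b|/n)\mathbf g_b$.

**Encoding.** Let $\mathcal R$ round each coordinate to an adjacent integer, randomly and without bias. Then $\mathbb E\|\mathcal R(\mathbf v)-\mathbf v\|^2\le d/4$, and $\|\mathcal R(\mathbf v)-\mathbf v\|\le\sqrt d$ always. Integers are sent in an Elias code. By concavity of the logarithm, a vector $\mathbf z\in\mathbb Z^d$ takes $O(d\log(2+\|\mathbf z\|^2/d))$ bits.

**Merge.** This routine sums integer vectors, called packets, held by a list of workers. Repetitions in the list are allowed. In one pass, it repeatedly takes the two closest packets not yet paired in that pass, sends one to the other along a shortest path, and adds them. An odd packet waits. A final pass sends the last packet to the root.

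The routes depend only on the list. Traversed backwards, they deliver a string from the root to every listed worker.

**Algorithm 1: Bit-Optimal Decentralized Stochastic Gradient Descent**

**Input:** $\mathbf x_0,\eta,\xi,T$, and $\mathbf z_{-1}^{(k)}=0$. For $t=0,\dots,T-1$:

1. For $\ell=h,h-1,\dots,0$ such that $2^\ell$ divides $t$, refresh level $\ell$:
   - If $\ell\ge h_*$, broadcast $\boldsymbol\omega_t^\ell$ along a breadth-first spanning tree.
   - If $\ell=h$, let $j=t/q$. Each worker forms $\mathbf z_j^{(k)}=\mathcal R(\mathbf g_j^{(k)}/\gamma_h)$. Merge the differences $\mathbf z_j^{(k)}-\mathbf z_{j-1}^{(k)}$, from which the root obtains $\mathbf v^h=\frac{\gamma_h}K\sum_k\mathbf z_j^{(k)}$.
   - If $\ell<h$, draw $m_\ell$ independent uniform pairs $(k,i)$ from the seed. Send the digits $\boldsymbol\omega_t^{\ell'}$, $\ell\le\ell'<h_*$, to these workers along the reversed routes. Use Merge to obtain
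   $$\mathbf v^\ell=\frac{\gamma_\ell}{m_\ell}\sum_{(k,i)}\mathcal R\Big(\frac{\nabla f_i^{(k)}(\mathbf y_t^\ell)-\nabla f_i^{(k)}(\mathbf y_t^{\ell+1})}{\gamma_\ell}\Big).$$
2. The root sets $\mathbf v_t=\sum_{\ell=0}^h\mathbf v^\ell$ and $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf v_t$.

The broadcasts tell every worker $\mathbf y_t^\ell$ for $\ell\ge h_*$. A sampled worker can therefore reconstruct both of its query points exactly.

We use the assumptions of (Zhan, Wu, and Gao 2022).

**Assumption 1.** *Every $\nabla f_i^{(k)}$ is $L$-Lipschitz.*

**Assumption 2.** *The edges are the positive off-diagonal entries of a symmetric doubly stochastic matrix $W$, whose second largest eigenvalue modulus is $\lambda<1$.*

**Theorem 1.** *Under Assumptions 1–2, let $\eta=1/(9L)$ and $\xi=\epsilon/18$, and let $T$ be a positive multiple of $q$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{18L\Delta+8G_0/\sqrt K}{T}+\frac{\epsilon^2}2.\tag{4}$$

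*If $T\ge(36L\Delta+16G_0/\sqrt K)/\epsilon^2$, the right side is at most $\epsilon^2$. In that case Algorithm 1 uses $O(\sqrt{Kn}\,T)$ component gradients and $O(DT)$ rounds, and the expected number of bits sent over all edges is*

$$O\big(d\sqrt{Ka}\,T\big)=O\big(d\min\{K,\sqrt K(1-\lambda)^{-1/4}\}\,T\big).$$

For the lower bound, a *protocol* runs for $Q$ rounds with a shared random seed. In round $t$, worker $1+(t\bmod K)$ may query the value and gradient of one of its components. Bit strings are then sent along edges. Queries and strings are arbitrary measurable functions of what the worker has seen. Serializing queries in this way only increases $Q$, which enters the theorem through its logarithm.

Silence is not a free channel. The seed and the earlier traffic on an edge determine whether it carries a string in a given round and direction. They also determine a prefix-free set containing that string. The output may be any function of the final states of *all* workers, so averaged iterates are covered.

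Call a protocol *correct* if its output satisfies $\mathbb E\|\nabla F(\hat{\mathbf x})\|^2\le\epsilon^2$ on every instance with Assumption 1, initial gap at most $\Delta$, and $G_0\le\sqrt KL\Delta$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $K\ge2$, $n\ge1$, $\tau\ge C\sqrt K$ and $d\ge C\tau\log(Q\tau)$.*

1. *On every connected graph, every correct protocol sends at least $cd\sqrt K\tau$ bits in expectation on some instance.*
2. *For every $\delta\in(0,1]$, there is a network satisfying Assumption 2 with $1-\lambda\ge\delta$ on which this bound improves to $cd\min\{K,\sqrt K\delta^{-1/4}\}\tau$.*

**Remark 1 (Communication complexity).** In the setting of Theorem 2, we can take $T=O(\tau)$ in Theorem 1. Algorithm 1 is a protocol with $Q$ independent of $d$, so the two theorems match. They also match on each graph with $a=O(1)$. Examples are networks with a constant spectral gap, and tori with equal sides in any fixed dimension at least three.

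**Remark 2 (Sample complexity).** With its recommended batch size, EDSGD has step size $O((1-\lambda)/(KL))$ and initial term $(14+24K)G_0/T$. In Eq. (4) these become $1/(9L)$ and $8G_0/(\sqrt KT)$. Each worker stores $O(\sqrt n+\log K)$ estimator and reference vectors, compared with a table of $n$ gradients.

## Theoretical Analysis

The notation $\lesssim$ hides absolute constants. We first bound the cost of communication, then the estimation error.

### Upper bound

The first lemma uses the Chebyshev argument of (Chung, Faber, and Manteuffel 1994).

**Lemma 1.** *Under Assumption 2, $a\le\min\{K,12/\sqrt{1-\lambda}\}$ and $D\lesssim\log K/\sqrt{1-\lambda}$.*

*Proof.* Connectivity gives $|B(k,r)|\ge\min\{K,r\}$, and hence $a\le K$.

Let $b=\lceil2/\sqrt{1-\lambda}\rceil$ and $p(x)=T_b(x/\lambda)/T_b(1/\lambda)$, where $T_b$ is the Chebyshev polynomial. If $\lambda=0$, take $p(x)=x$. We have $p(1)=1$. Since $T_b(1/\lambda)\ge1+b^2(1-\lambda)\ge5$, we also have $|p|\le1/4$ on $[-\lambda,\lambda]$.

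For $S=B(k,r)$, the vector $p(W)\mathbf 1_S$ is supported on $B(k,r+b)$, and its entries sum to $|S|$. By Cauchy–Schwarz,

$$|S|^2\le|B(k,r+b)|\Big(\frac{|S|^2}K+\frac{|S|}{16}\Big(1-\frac{|S|}K\Big)\Big).$$

Thus $\zeta(r)=K/|B(k,r)|-1$ satisfies $\zeta(r+b)\le\zeta(r)/16$. Nonzero values of $\zeta$ lie in $(1/K,K)$, which gives the bound on $D$.

Next, $\zeta(b)\le K/b$. For $ib\le r<(i+1)b$ with $i\ge1$, it follows that

$$|B(k,r)|\ge\tfrac12\min\{K,16^{i-1}b\}\ge\min\{K/2,\ r^3/(4b)^2\}.$$

For $r<b$, the same final bound follows from connectivity. Hence $a\le4b\le12/\sqrt{1-\lambda}$. □

Put $m_*=K/a$ and $\Phi(m)=K\min\{(m/m_*)^{2/3},(m/m_*)^{1/3}\}$. Equivalently,

$$\Phi(m)=\sqrt{Kam}\ \min\{m/m_*,\ m_*/m\}^{1/6}.\tag{5}$$

**Lemma 2.** *Apply Merge to $\mathbf z_1,\dots,\mathbf z_m$, and let $R=\frac1{md}\sum_l\|\mathbf z_l\|^2$. It takes $O(D\log(2m))$ rounds, its routes have total length $O(\Phi(m))$, and it sends $O(d\,\Phi(m)\log(2+R))$ bits.*

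*Proof.* Let $\varrho_j=a\min\{m_*/j,(m_*/j)^{1/3}\}$. We first show that among any $j+1$ listed workers, two are within distance $3\varrho_j$.

For $j\ge2$, Eq. (2) and connectivity show that every ball of radius $\varrho_j$ contains at least $K/j$ workers. So two of the $j+1$ balls meet. For $j=1$, two balls of radius $\varrho_2$ either meet or partition the graph. The distance between their centers is therefore at most $2\varrho_2+1\le3\varrho_1$.

Pass $i=0,\dots,\lceil\log_2m\rceil$ takes at most $D$ rounds. It has $N_i=\lceil m/2^i\rceil\le2m/2^i$ packets, each a sum of at most $2^i$ inputs. By the greedy rule, its routes have lengths at most $3\varrho_j$ for distinct indices $j\le N_i$.

For a packet $\mathbf z$ in this pass, set $X=\|\mathbf z\|^2/(4^id(1+R))$. By Cauchy–Schwarz, these numbers sum to at most $N_i$. The packet has code length

$$O\big(d(i+1)\log(2+R)\,(1+X)^{1/3}\big).$$

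Hölder's inequality gives

$$\sum_{\rm routes}(\text{length})(1+X)^{1/3}\lesssim\Big(\sum_{j\le N_i}\varrho_j^{3/2}\Big)^{2/3}N_i^{1/3}\lesssim a\big(m_*\min\{N_i,m_*\}N_i\big)^{1/3}=\Phi(N_i).$$

Finally, $\Phi(N_i)\lesssim2^{-i/3}\Phi(m)$ and $\sum_i(i+1)2^{-i/3}<\infty$. Summing over the passes bounds both the total length and the number of bits. □

Define $\mathcal V=L^2\sum_{t<T}\mathbb E\|\mathbf x_{t+1}-\mathbf x_t\|^2$ and $U=2\mathcal V+5T\xi^2$.

**Lemma 3.** *For $0\le\ell\le h$, we have $L^2\sum_{t<T}\mathbb E\|\mathbf y_t^\ell-\mathbf y_t^{\ell+1}\|^2\le4^\ell U$.*

*Proof.* Let $t'=2^\ell\lfloor t/2^\ell\rfloor$. The first point is a rounding of $\mathbf x_{t'}$. The second is a rounding of $\mathbf x_{t'}$ or $\mathbf x_{t'-2^\ell}$. The two rounding errors add up to at most $\frac32 2^\ell\xi/L$. Therefore

$$L^2\|\mathbf y_t^\ell-\mathbf y_t^{\ell+1}\|^2\le2^{\ell+1}L^2\sum_{u=\max\{0,t'-2^\ell\}}^{t'-1}\|\mathbf x_{u+1}-\mathbf x_u\|^2+\tfrac92\,4^\ell\xi^2 .$$

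Each $u$ occurs for at most $2^\ell$ values of $t$. Summing over $t$ proves the claim. □

**Lemma 4.** *Let $\mathbf e_j^{(k)}=\mathbf g_j^{(k)}-\nabla f^{(k)}(\mathbf y_{jq}^h)$. Under Assumption 1,*

$$\sum_{j<T/q}\frac1K\sum_k\mathbb E\|\mathbf e_j^{(k)}\|^2\le2(G_0+qU),\tag{6}$$

$$\sum_{t<T}\mathbb E\|\mathbf v_t-\nabla F(\mathbf x_t)\|^2\le60\mathcal V+156T\xi^2+8G_0/\sqrt K.\tag{7}$$

*Proof.* Each sampling or random rounding error has mean zero given everything generated before it. Distinct errors are therefore orthogonal in expectation. The set of errors present in an estimate at a given time is deterministic, so their second moments add.

The weights $|I_b|/n$ are at most $s/n$. After averaging over workers, the initial block samples thus contribute at most $(s/n)G_0$ to the second moment of the local error. The samples drawn at time $jq$ contribute at most $(s/n)L^2\mathbb E\|\mathbf y_{jq}^h-\mathbf y_{jq}^{h+1}\|^2$.

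Each contribution is present for at most $s$ values of $j$, and $s^2\le2n$. By Lemma 3, $\sum_jL^2\mathbb E\|\mathbf y_{jq}^h-\mathbf y_{jq}^{h+1}\|^2\le qU$. This proves Eq. (6).

By Eq. (3), $\sum_t\mathbb E\|\mathbf v_t-\nabla F(\mathbf y_t^0)\|^2$ has three kinds of contributions.

- The local errors contribute $q/K$ times the left side of Eq. (6). This is at most $4G_0/\sqrt K+8U$.
- Rounding at level $h$ contributes at most $Tq^2\xi^2/(4K)\le T\xi^2$.
- Level $\ell<h$ has conditional variance at most $(L^2\|\mathbf y_t^\ell-\mathbf y_t^{\ell+1}\|^2+4^\ell\xi^2/4)/m_\ell$. By Lemma 3, it contributes at most $(U+T\xi^2/4)/\kappa_\ell$.

The total is at most $15U+\frac{11}4T\xi^2+4G_0/\sqrt K$. Since $\|\nabla F(\mathbf y_t^0)-\nabla F(\mathbf x_t)\|\le\xi/2$, the left side of Eq. (7) is at most $30U+6T\xi^2+8G_0/\sqrt K$. Substituting $U$ finishes the proof. □

*Proof of Theorem 1.* Smoothness of $F$ gives the standard inequality

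$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\frac\eta2\|\nabla F(\mathbf x_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|\mathbf x_{t+1}-\mathbf x_t\|^2+\frac\eta2\|\mathbf v_t-\nabla F(\mathbf x_t)\|^2.$$

Multiply by $2/\eta=18L$, sum over $t$, and apply Eq. (7):

$$\sum_{t<T}\mathbb E\|\nabla F(\mathbf x_t)\|^2+12\mathcal V\le18L\Delta+8G_0/\sqrt K+156T\xi^2.$$

Since $156\xi^2<\epsilon^2/2$, this proves Eq. (4). For the stated $T$, it also gives $U\lesssim T\xi^2$. The condition on $T$ itself gives $G_0\lesssim qT\xi^2$.

*Samples and rounds.* Level $\ell$ is refreshed $T/2^\ell$ times. The number of gradients is at most

$$3sK\frac Tq+2T\sum_{\ell<h}2^\ell(1+h-\ell)^2\lesssim\sqrt{Kn}\,T.$$

Since $\kappa_\ell\le(1+\ell)^2$, a refresh of level $\ell$ takes $O(D(\ell+1))$ rounds. The total is $O(DT)$.

*Bits.* Lemma 3 gives $\sum_t\mathbb E\|\boldsymbol\omega_t^{\ell'}\|^2/d\le U/\xi^2\lesssim T$. A digit is constant between its refreshes. Hence, for $\ell\le\ell'\le h$,

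$$\sum_{t<T:\ 2^\ell\mid t}\mathbb E\big(1+\|\boldsymbol\omega_t^{\ell'}\|^2/d\big)\lesssim T/2^\ell.\tag{8}$$

We use $\log(2+R)\le1+R$ below. By Eq. (8), the broadcasts cost $O(dKT\sum_{\ell\ge h_*}2^{-\ell})=O(d\sqrt{Ka}\,T)$ bits.

At level $\ell<h$, at most $|\ell-h_*|$ digits travel along the reversed routes. By Assumption 1, each input to Merge has norm at most $\|\boldsymbol\omega_t^\ell\|+\sqrt d$. Also $\Phi(m_\ell)\le\kappa_\ell\Phi(4^\ell)$. Lemma 2 and Eqs. (5) and (8) therefore bound the cost of this level by a constant times

$$dT\,2^{-\ell}\Phi(m_\ell)(1+|\ell-h_*|)\lesssim d\sqrt{Ka}\,T\,(1+|\ell-h_*|)^3\,2^{-|\ell-h_*|/3}.$$

The sum over $\ell$ is $O(d\sqrt{Ka}\,T)$.

At level $h$, let $R_j$ be the value of $R$ in Lemma 2 at time $jq$. Jensen's inequality gives $\frac1K\sum_k\mathbb E\|\mathbf g_0^{(k)}\|^2\le G_0$. For $j\ge1$,

$$\|\mathbf g_j^{(k)}-\mathbf g_{j-1}^{(k)}\|\le\|\mathbf e_j^{(k)}\|+\|\mathbf e_{j-1}^{(k)}\|+L\|\mathbf y_{jq}^h-\mathbf y_{jq}^{h+1}\|.$$

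By Eq. (6) and Lemma 3,

$$\sum_j\mathbb E(1+R_j)\lesssim\frac Tq+\frac{G_0+qU}{q^2\xi^2}\lesssim\frac Tq.$$

This level costs $O(d\,\Phi(K)T/q)=O(d\sqrt{Ka}\,T)$ bits. Lemma 1 gives the bound in terms of $\lambda$. □

### Lower bound

Auxiliary notation is local to this subsection, and we take $\mathbf x_0=0$. Fix $m\ge2$ disjoint groups of workers $V_1,\dots,V_m$, each of size at least $K/(4m)$. Fix also a number of stages $J$.

Split $\mathbf x$ into a *register* $\mathbf z\in\mathbb R^{d_1}$ and blocks $\mathbf y_1,\dots,\mathbf y_J\in\mathbb R^{d_2}$, where $d_1=\lceil d/2\rceil$ and $d_2=\lfloor(d-d_1)/J\rfloor$. Leftover coordinates will appear only in a quadratic term.

Independently draw vectors $\mathbf u_{j,g}$ uniformly from the unit ball of $\mathbb R^{d_1}$, and *keys* $\mathbf w_j$ uniformly from the unit sphere of $\mathbb R^{d_2}$. Put

$$\mathbf u_j=\frac1{\sqrt m}\sum_{g=1}^m\mathbf u_{j,g},\qquad \mathbf u_j^{(k)}=\frac{K}{|V_g|\sqrt m}\,\mathbf u_{j,g}\quad(k\in V_g),$$

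and $\mathbf u_j^{(k)}=0$ for workers in no group. Then $\frac1K\sum_k\mathbf u_j^{(k)}=\mathbf u_j$ and $\|\mathbf u_j^{(k)}\|\le4\sqrt m$.

Call a draw *valid* if $\|\mathbf u_j\|\le4$ for all $j$. Every unit projection of $\mathbf u_j$ is sub-Gaussian with variance proxy $1/d_1$. A $\frac12$-net of the sphere shows that the draw is invalid with probability at most $J(5e^{-2})^{d_1}$.

In stage $j$, the workers must bring the register close to $\mathbf u_j$. Doing so reveals $\mathbf w_j$, and storing this key in $\mathbf y_j$ frees the register for the next stage. The construction uses the following functions.

- $\Psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. As $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\lesssim\Psi$.
- $\Xi(s)=\int_{-\infty}^s\Psi(r+1)\,dr$. It vanishes for $s\le1$ and has slope $1$ for $s\ge2$.
- $\theta(s)=15(\pi/2+\arctan s)$. It is positive, bounded and increasing, with $\theta'\ge3$ on $[-2,2]$.
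- $\chi(\mathbf v)=1-\Psi(3\|\mathbf v\|^2/r_0^2)$, where $r_0=2^{-11}$.
- $\rho_R(\mathbf v)=R\varphi(\|\mathbf v\|/R)\,\mathbf v/\|\mathbf v\|$, where $\varphi$ is smooth and concave, is the identity on $[0,1]$, and is constant on $[2,\infty)$. This map is the identity on the ball of radius $R$, is $1$-Lipschitz, and is bounded by $2R$. Its second derivative is bounded independently of the dimension.

For an absolute constant $A$ chosen below, let $s_j=\langle\mathbf w_j,\rho_{3A}(\mathbf y_j)\rangle$. With the convention $\Psi(s_0)=1$, define

$$\alpha_j=\Psi(s_{j-1})\prod_{i=j}^J(1-\Psi(s_i)),$$

$$P_k=\sum_{j=1}^J\alpha_j\Big[\langle\mathbf u_j^{(k)},\rho_5(\mathbf z)\rangle+\chi(\mathbf z-\mathbf u_j)\theta(s_j)\Big],$$

$$H_k=\tfrac12\|\mathbf x\|^2-A\sum_{j=1}^J\Xi(s_j)-P_k.$$

Let $P$ and $H$ be the averages over $k$.

**Lemma 5.** *There is an absolute constant $A$ such that every valid draw has the following properties.*

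1. *Each $H_k$ is $C_1\sqrt m$-smooth for an absolute $C_1$. Moreover, $\|\nabla H_k(0)\|\lesssim\sqrt m$ and $H(0)-\inf H\lesssim J$.*
2. *If $s_J<2$, then $\|\nabla H(\mathbf x)\|\ge r_0/2$.*

*Proof.* We first bound the derivatives of the weights $\alpha_j$ independently of $J$. Let $X_0=1$, and let $X_1,\dots,X_J$ be independent Bernoulli variables with means $\psi_i=\Psi(s_i)$. Then $\alpha_j$ is the probability that the last $1$ is at position $j-1$.

For numbers $|c_j|\le1$, the function $M=\sum_jc_j\alpha_j$ is multilinear in $\psi$. Changing $X_i$ matters only if all later variables vanish. So, for $i<l$,

$$|\partial_{\psi_i}M|\le2p_i,\qquad|\partial_{\psi_i}\partial_{\psi_l}M|\le4p_{il},$$

where $p_i=\prod_{r>i}(1-\psi_r)$ and $p_{il}=\prod_{r>i,\,r\ne l}(1-\psi_r)$.

The sums $\sum_i\psi_ip_i$ and $\sum_{i<l}\psi_i\psi_lp_{il}$ are at most $1$. Indeed, their terms are probabilities of disjoint events that locate the last $1$ or the last two $1$'s.

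Now view $M$ as a function of $s$. Since $(\Psi')^2\lesssim\Psi$, its gradient has bounded norm, and the off-diagonal part of its Hessian has bounded Frobenius norm. The diagonal entries are bounded too. Choosing the $c_j$ to be signs gives, for every unit direction $e$,

$$\sum_j\big(\alpha_j+|\partial_e\alpha_j|+|\partial_e^2\alpha_j|\big)\lesssim1.$$

By the product rule, $P_k$ has value, gradient and Hessian of size $O(\sqrt m)$ as a function of $(\mathbf z,s)$. Since $\|\mathbf u_j\|\le4$, the same reasoning gives $|P|\lesssim1$ and $|\partial_{s_j}P|\le C_0$, with $C_0$ independent of $A$. Set $A=C_0+4$.

The map $\mathbf y\mapsto s$ is $1$-Lipschitz and acts blockwise. Composing with it adds to the Hessian only a block-diagonal term of norm $O(\sqrt m)$. The terms $\Xi(s_j)$ are bounded, have bounded Hessians on separate blocks, and vanish near $0$. This proves part 1.

For part 2, suppose that $s_J<2$ and $\|\nabla H\|<r_0/2$. We have

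$$\nabla_{\mathbf y_j}H=\mathbf y_j-\beta_j\,\mathrm D\rho_{3A}(\mathbf y_j)^\top\mathbf w_j,\qquad \beta_j=A\,\Xi'(s_j)+\partial_{s_j}P,\qquad|\beta_j|\le2A.$$

Thus $\|\mathbf y_j\|<3A$, where $\rho_{3A}$ is the identity. Taking the inner product with $\mathbf w_j$ gives

$$|s_j-\beta_j|<1\quad\text{for all }j.\tag{9}$$

If $s_j\in[2,3]$, then $\beta_j\ge4$, which contradicts Eq. (9). So every $\Psi(s_j)$ is locally constant, with value $0$ or $1$. Let $j$ be the least index such that $s_j,\dots,s_J<2$. Locally, $\alpha_j=1$ and all other weights vanish. Hence

$$\nabla_{\mathbf z}H=\mathbf z-\mathrm D\rho_5(\mathbf z)^\top\mathbf u_j+\nu(\mathbf z-\mathbf u_j),$$

where $\nu\ge0$, and $\nu=0$ if $\|\mathbf z-\mathbf u_j\|\ge r_0$.

For $\|\mathbf z\|\ge5$, this gradient would have norm at least $1$. So $\|\mathbf z\|<5$, and the gradient equals $(1+\nu)(\mathbf z-\mathbf u_j)$. It follows that $\|\mathbf z-\mathbf u_j\|<r_0/2$ and $\chi(\mathbf z-\mathbf u_j)=1$.

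Therefore $\beta_j\ge\theta'(s_j)>0$, and Eq. (9) gives $s_j>-1$. Then $\beta_j\ge3$, and Eq. (9) gives $s_j>2$, a contradiction. □

Give all $n$ components of worker $k$ the function

$$f_i^{(k)}(\mathbf x)=\frac{L\sigma^2}{C_1\sqrt m}H_k(\mathbf x/\sigma),\qquad\sigma=\frac{4C_1\sqrt m\,\epsilon}{r_0L},\qquad J=\Big\lfloor\frac{c_1\tau}{\sqrt m}\Big\rfloor.$$

For a valid draw, Assumption 1 holds. The initial gap is $O(J\sqrt m\epsilon^2/L)$, which is at most $\Delta$ for a small absolute $c_1\le1$. The hypothesis $\tau\ge C\sqrt K$ ensures that $J\ge1$ and that $G_0=O(m\epsilon^2)$ is at most $\sqrt KL\Delta$. We describe points in the unscaled coordinates from now on. By Lemma 5, $s_J<2$ implies $\|\nabla F\|\ge2\epsilon$.

For $j\le J$, obtain $H_k^{[j]}$ from $H_k$ by replacing $s_j,\dots,s_J$ with $0$ and deleting the $\chi$-term of stage $j$. This function depends only on $\mathbf u_j^{(k)}$ and on the vectors and keys of earlier stages. Put $H_k^{[J+1]}=H_k$.

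The *ideal execution* of a protocol keeps a counter $j$, initially $1$. If $j\le J$ and a query satisfies $\|\mathbf z-\mathbf u_j\|<r_0$, that query *completes* stage $j$, and the counter increases by one. Each query is answered using $H_k^{[j]}$, with the updated counter.

**Lemma 6.** *Except with probability $(Q+1)Je^{-d_2/(72A^2)}$, the real and ideal executions agree, and the output has $s_J\le1$ unless all $J$ stages are completed.*

*Proof.* While the counter is at most $i$, the ideal execution does not use $\mathbf w_i$. Also $\|\rho_{3A}\|\le6A$. Fix $i$ and one query or the output. By the spherical cap bound, the probability that this point is formed while the counter is at most $i$ and has $s_i>1$ is at most $e^{-d_2/(72A^2)}$. Exclude all of these events.

A query formed at counter $j\le J$ then has $s_j,\dots,s_J\le1$, where $\Psi$, $\Xi$ and their derivatives vanish. If it does not complete the stage, then $\chi(\mathbf z-\mathbf u_j)$ and its gradient vanish too. So $H_k$ and $H_k^{[j]}$ give the same answer.

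If it completes the stage, then $H_k$ and $H_k^{[j+1]}$ give the same answer, because all weights $\alpha_i$ with $i>j$ vanish near the query. Induction over the rounds finishes the proof. □

We use the following case of the density bound of (Bobkov and Chistyakov 2014). *If $m'$ independent random vectors in $\mathbb R^{d_1}$ have densities at most $M$, then their sum has density at most $(e/m')^{d_1/2}M$.*

Call a partition of the workers *separating* if each group lies in one part and different groups lie in different parts. A bit *crosses* if it is sent between parts.

**Lemma 7.** *Fix a separating partition and a stage $j$. In the ideal execution, the probability that stage $j$ is completed with at most $md_1$ bits crossing during it is at most $2Q\,2^{-d_1}$.*

*Proof.* Condition on the seed and on all vectors and keys of earlier stages. This fixes whether stage $j$ starts, and fixes the state of every worker when it does.

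Consider the continuation in which the counter stays at $j$ forever. It agrees with the ideal execution up to the formation of the completing query. In this continuation, the part containing $V_g$ has the single private input $\mathbf u_{j,g}$, and the other parts have none.

Fix a round. Let $\Pi$ be the record of crossing strings from the start of the stage until the query of that round. The event $\Pi=\pi$ says that each part, when fed its incoming strings from $\pi$, produces its outgoing strings from $\pi$. It is therefore a product event $\bigcap_g\{\mathbf u_{j,g}\in S_g\}$. On this event, the query depends on the input of at most one group.

By the rule on silence, a record is determined by the concatenation of its strings in a fixed order. So fewer than $2^{md_1+1}$ records have at most $md_1$ bits. Among them, those of probability below $2^{-2md_1}$ have total probability at most $2^{1-md_1}\le2^{-d_1}$.

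For any other such record, fewer than $m/4$ groups have $\Pr(\mathbf u_{j,g}\in S_g)<2^{-8d_1}$. Discard these groups and the group on which the query may depend. Since $m\ge2$, at least $m/4$ groups remain.

Condition on the record and on the discarded inputs. The query is now fixed. The remaining inputs are independent, with densities at most $2^{8d_1}/v$, where $v$ is the volume of the unit ball. By the density bound, $\mathbf u_j$ has conditional density at most

$$(4e)^{d_1/2}\,2^{8d_1}/v\le2^{10d_1}/v.$$

It therefore lies within $r_0=2^{-11}$ of the queried register with probability at most $2^{-d_1}$. Add the two cases and take a union bound over the $Q$ rounds. □

*Proof of Theorem 2.* Fix a separating partition. On a valid draw, Markov's inequality shows that a correct protocol has $\|\nabla F(\hat{\mathbf x})\|\ge2\epsilon$ with probability at most $1/4$. Invalid draws and the exceptional events of Lemmas 6–7 have total probability at most

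$$J(5e^{-2})^{d_1}+(Q+1)Je^{-d_2/(72A^2)}+2QJ2^{-d_1}.$$

Since $J\le\tau$ and $d\ge C\tau\log(Q\tau)$, this is at most $1/4$ for large $C$.

So, with probability at least $1/2$, the draw is valid, all stages are completed, and more than $md_1$ bits cross during each stage. The stages occupy disjoint periods. Hence

$$\mathbb E[\text{crossing bits}\mid\text{valid draw}]\ge\tfrac12Jmd_1\gtrsim d\sqrt m\,\tau.\tag{10}$$

The distribution of instances depends on the groups but not on the partition. We may therefore add Eq. (10) over separating partitions whose sets of crossing edges are disjoint. Some valid instance attains at least the resulting average.

For part 1, let every worker be its own group and its own part, so that $m=K$.

For part 2, let $b=\min\{\lfloor K/2\rfloor,\lfloor1/(4\sqrt\delta)\rfloor\}$. If $b\le1$, the claimed network factor is $O(\sqrt K)$, and part 1 with $W=\mathbf 1\mathbf 1^\top/K$ suffices.

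Otherwise, arrange the workers in $m=\lfloor K/b\rfloor\ge2$ paths, each with between $b$ and $2b$ workers. Join the first workers of the paths in a clique. Let $\mathcal L$ be the Laplacian with weight $1$ on path edges and $1/m$ on clique edges. Weighted degrees are at most $2$. Thus $W=I-\mathcal L/4$ is symmetric, doubly stochastic and positive semidefinite.

For $z\in\mathbb R^K$, let $\bar z$ be its mean on the clique. Then $z^\top\mathcal Lz$ is the sum of the squared differences along path edges and the squared deviations from $\bar z$ on the clique. Each $z_k-\bar z$ is a sum of at most $2b$ such terms, all belonging to its own path. By Cauchy–Schwarz,

$$\sum_k(z_k-\bar z)^2\le4b^2\,z^\top\mathcal Lz.$$

It follows that $1-\lambda\ge1/(16b^2)\ge\delta$.

Let $V_g$ be path $g$ without its first $\lfloor b/2\rfloor$ workers. Then $|V_g|\ge b/2\ge K/(4m)$. For each $1\le i\le\lfloor b/2\rfloor$, deleting the $i$-th edge of every path gives a separating partition. These partitions have disjoint crossing edges. Adding Eq. (10) over them gives a lower bound of order

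$$d\,b\sqrt m\,\tau\gtrsim d\sqrt{Kb}\,\tau\gtrsim d\min\{K,\sqrt K\delta^{-1/4}\}\,\tau.\qquad\square$$

## Conclusion

We determined the worst-case bit complexity of decentralized nonconvex finite-sum optimization for small $\epsilon$ and large $d$. One method attains it together with the optimal leading-order sample complexity, without full gradients.

The method uses routing on a known, fixed graph, and its round count can exceed that of DEAREST by a factor $O(\log K)$. The lower bound assumes that workers access their losses through a first-order oracle. We have not determined the optimal bit count in low dimension, for $\tau\ll\sqrt K$, or on every individual graph. The results are theoretical, and we report no experiments.
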